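\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\sffamily Weight Normalization Follows the Regularization Path:\\ Implicit Bias for Every Convex Loss}
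\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many reparameterized gradient flows are time-warped mirror flows, and on least squares they select a Bregman projection. For a general convex loss this description fails, and the known comparisons with explicit regularization lose a constant factor. We show that weight normalization removes this factor. Suppose that the direction parameter starts with norm $\gamma$ and the gain is initially at most $\gamma$. Then, for every convex loss and in every dimension, the whole trajectory stays within $2\gamma$ of the ridge regularization path. A similar bound holds for gradient descent. We determine the worst-case error of radial time-warped mirror flows, and show that any reparameterization of the same accuracy must be, up to a constant, as ill-conditioned as weight normalization. Weight decay $\mu$ on the direction makes the bias exact: from small initializations, the flow selects the minimal norm minimizer of every $H$-smooth convex loss if and only if $\mu\geq H/2$. We give extensions to other regularizers, to the lasso path, and to a single nonlinear neuron.
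\end{abstract}

\section{Introduction}

Let $\cL\colon\RR^p\to\RR$ be a convex loss, for instance the empirical error of a linear predictor, and let $\cS=\argmin\cL$. Explicit regularization produces the \emph{ridge path}
\[
\Big\{\argmin_{\beta\in\RR^p}\ \cL(\beta)+\tfrac\nu2\|\beta\|^2\ :\ \nu>0\Big\},
\]
to which we add its endpoints: the origin and, if $\cS\neq\emptyset$, the element $\beta_*$ of $\cS$ of minimal norm. Implicit regularization uses no penalty. One writes $\beta=q(\theta)$ and follows the gradient flow
\begin{equation}\label{eq:GF}
\dot\theta(t)=-J_q(\theta(t))^\top g(t),\qquad g(t)\in\partial\cL(\beta(t)),\qquad \beta(t)=q(\theta(t)).
\end{equation}
To compare the two approaches, we match $\beta(t)$ with the shortest vector that fits the data equally well,
\begin{equation}\label{eq:zt}
z(t):=\argmin\big\{\|z\|\ :\ \cL(z)\leq\cL(\beta(t))\big\}.
\end{equation}
This point lies on the ridge path.

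For many choices of $q$, the curve $\beta$ solves a generalized mirror flow
\begin{equation}\tag{GMF}\label{eq:GMF}
\nabla^2F(\beta(t))\,\dot\beta(t)=-G(\beta(t))\,g(t),\qquad g(t)\in\partial\cL(\beta(t)),\qquad\beta(0)=\beta_0,
\end{equation}
with a mirror function $F$ and a scalar time warping $G$ \cite{azulay}. Vega, Molinari, Rosasco and Villa \cite{vega} proved well-posedness and convergence of this flow for smooth convex losses. If $\cL(\beta)=\ell(X\beta)$ and $\cS=\{X\beta=y\}$, the limit is the Bregman projection of $\beta_0$ onto $\cS$. For other losses, their description of the limit involves an integral along the trajectory, so it does not identify a regularizer. Two questions remain.
\begin{itemize}
\item Does some reparameterization minimize one fixed functional over $\cS$ for \emph{every} convex loss, exactly or to a prescribed accuracy?
\item Can the whole trajectory reproduce the corresponding regularization path?
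\end{itemize}
Plain gradient flow does neither. We will see that its limit can be at distance almost $\|\beta_\infty\|/\sqrt2$ from $\beta_*$, and that depth makes this worse. Both questions have a positive answer for the following standard reparameterization.

\begin{example}[Weight normalization \cite{salimans}]\label{ex:WN}
Let $\theta=(\alpha,w)\in\RR\times(\RR^p\setminus\{0\})$ and $\beta=\alpha u$, where $u=w/\|w\|$. Along \eqref{eq:GF} the norm $\gamma=\|w\|$ is constant, and
\begin{equation}\label{eq:WN}
\dot\alpha=-\scal gu,\qquad \dot u=-\frac{\alpha}{\gamma^2}\big(g-\scal gu u\big).
\end{equation}
As shown in \cite[Sections 4 and 5]{vega}, away from the origin $\beta$ solves \eqref{eq:GMF} with
\begin{equation}\label{eq:f}
F(\beta)=f(\|\beta\|),\qquad G(\beta)=f''(\|\beta\|),\qquad f(s)=\int_0^se^{x^2/(2\gamma^2)}\,dx .
\end{equation}
\end{example}

Our starting observation is that, over all convex losses, the squared error of a radial flow at norm $s$ is governed by the ratio $sf(s)/f'(s)$. For a power function this ratio is a fixed multiple of $s^2$. For \eqref{eq:f} it never exceeds $2\gamma^2$. We obtain the following results.

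\begin{itemize}
\item If $|\alpha_0|\leq\gamma$, weight normalization satisfies $\|\beta(t)-z(t)\|\leq2\gamma$ for all $t$ and every convex loss, smooth or not (Theorem \ref{thm:path}). The loss decays like $1/t$, without the factor exponential in $1/\gamma^2$ that the usual mirror flow bound carries. Gradient descent follows the path within $5\gamma$ (Theorem \ref{thm:GD}).
\item These bounds are sharp in two senses. We compute the worst-case error of radial flows (Theorem \ref{thm:radial}). We also show that accuracy $\delta$ at norm $s$ forces the tangent kernel of any reparameterization to have condition number at least of order $s^2/\delta^2$, which weight normalization attains (Theorem \ref{thm:opt}).
\item With weight decay $\mu$ on $w$ alone, the limit is exactly $\beta_*$ for every $H$-smooth convex loss as soon as $\mu\geq H/2$. The initialization need not vanish: a fixed fraction of $\|\beta_*\|$ is small enough. The threshold $H/2$ is optimal (Theorem \ref{thm:exact}).
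\item Every smooth regularizer with positive definite Hessian and a minimizer is followed to any accuracy by an explicit flow of the form \eqref{eq:GMF} (Theorem \ref{thm:anyR}). A normalized diagonal network does the same for the $\ell_1$ norm (Theorem \ref{thm:lasso}).
\end{itemize}

Section \ref{sec:GMF} treats generalized mirror flows, and Section \ref{sec:WN} contains the main results on weight normalization. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} discusses limitations. Preliminary facts and the longer proofs are in the appendices.

\subsection{Related work}

\noindent\textbf{Mirror flows and time warping.}
Mirror flows select a Bregman projection on affine solution sets \cite{gunasekar}, and commuting parameterizations induce such flows \cite{li}. Time warping was introduced in \cite{azulay} and analyzed in \cite{vega}, from which we take the mirror functions of the radial schemes. The Bregman Lyapunov function is classical \cite{alvarez}. The metric in Theorem \ref{thm:anyR} is that of conformal mirror descent \cite{kainth}; what we add is its relation to the regularization path.

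\noindent\textbf{Weight normalization.}
The closest result is that of Wu et al.\ \cite{wu2020}. For least squares they found an invariant containing the exponential in \eqref{eq:f}, and deduced that the limit is near $\beta_*$. This was extended to other radial schemes in \cite{vega}, and a sparse analogue appears in \cite{chou}. These arguments use the linear equations that define $\cS$, and their conclusions about the bias concern the limit. Asymptotic margins for classification are studied in \cite{morwani}.

\noindent\textbf{Optimization paths and regularization paths.}
Gradient methods have been compared with ridge regularization for least squares \cite{ali}, for smooth strongly convex losses \cite{suggala}, and through limiting directions for classification \cite{ji}. The best bound we know that holds for all smooth convex losses places a gradient descent iterate $\beta$ within $\|\beta\|/\sqrt2$ of the ridge path \cite{wu2025}. Obstructions to describing gradient descent by a regularizer are given in \cite{dauber,vardi}. For quadratic losses, diagonal networks are related to the lasso path in \cite{berthier}, and the limiting paths of mirror flows are described in \cite{berthierpv}.

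\noindent\textbf{Selection of the minimal norm solution.}
The classical way to reach $\beta_*$ is to add a Tikhonov term that vanishes slowly in time \cite{cominetti}. In Theorem \ref{thm:exact} the system is autonomous and the predictor is not penalized. Weight decay on a scale-invariant parameter only increases its effective learning rate \cite{liarora}. The invariant region in our proof resembles the ball that contains the iterates of Haugazeau's method \cite{bauschke}.

\section{Generalized mirror flows and regularization paths}\label{sec:GMF}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item The loss $\cL\colon\RR^p\to\RR$ is convex.
\item The set $\Omega$ is $\RR^p$ or $\RR^p\setminus\{0\}$, and $\beta_0\in\Omega$. The function $F\colon\RR^p\to\RR$ is convex, and is $C^2$ with positive definite Hessian on $\Omega$. The function $G$ is positive and continuous on $\Omega$.
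\end{enumerate}
\end{assumption}

The loss need not be differentiable or have a minimizer. A solution of \eqref{eq:GMF} is a locally absolutely continuous curve in $\Omega$ that satisfies the equation almost everywhere for a measurable $g$. Solutions of \eqref{eq:GF} are understood in the same way, and our upper bounds hold for all solutions. We write $D_F(z,\beta)=F(z)-F(\beta)-\scal{\nabla F(\beta)}{z-\beta}$.

\begin{lemma}\label{lem:fejer}
Under Assumption \ref{ass}, $\cL(\beta(t))$ is non-increasing and, for every $z\in\RR^p$,
\begin{equation}\label{eq:dD}
\frac{d}{dt}D_F(z,\beta(t))=-G(\beta(t))\scal{g(t)}{\beta(t)-z}.
\end{equation}
If $\cL(z)\leq\cL(\beta(t))$, then $D_F(z,\beta(t))\leq D_F(z,\beta_0)$. Moreover,
\begin{equation}\label{eq:proj}
\|\beta(t)-z(t)\|^2\leq\scal{\beta(t)}{\beta(t)-z(t)}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac d{dt}\cL(\beta)=-G\scal g{[\nabla^2F]^{-1}g}\leq0$ and $\frac d{dt}D_F(z,\beta)=\scal{\nabla^2F\,\dot\beta}{\beta-z}$. If $\cL(z)\leq\cL(\beta(t))$, then $\scal g{\beta-z}\geq\cL(\beta)-\cL(z)\geq0$ on $[0,t]$. Finally, $z(t)$ is the projection of $0$ onto a closed convex set that contains $\beta(t)$. Hence $\scal{z(t)}{\beta(t)-z(t)}\geq0$, which is \eqref{eq:proj}.
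\end{proof}

\subsection{The worst-case error of a radial flow}

For $s>\|\beta_0\|$, let $\cE(s)$ be the supremum of $\|\beta(t)-z(t)\|$ over all convex losses, all solutions of \eqref{eq:GMF}, and all times at which $\|\beta(t)\|=s$.

\begin{theorem}\label{thm:radial}
Let $p\geq2$, $\Omega=\RR^p\setminus\{0\}$ and $F=f(\|\cdot\|)$. Suppose that $f$ is continuous with $f(0)=0$, that it is $C^2$ with $f',f''>0$ on $(0,+\infty)$, and that $f'$ is unbounded. Then, for every positive continuous $G$ and every $s>a:=\|\beta_0\|>0$,
\[
\Big|\,\cE(s)^2-\frac{sf(s)}{f'(s)}\,\Big|\leq2s^2\,\frac{f'(a)}{f'(s)}.
\]
The lower bound is approached by solutions that stop at a minimizer, for which the error is $\|\beta_\infty-\beta_*\|$.
\end{theorem}

The proof is in Appendix \ref{app:radial}. Table \ref{tab} evaluates the formula. The mirror functions are taken from \cite{vega}, except for the balanced linear network of depth $N$. Its flow is $\dot\beta=-\|\beta\|^{2-2/N}(\Id+(N-1)uu^\top)g$ with $u=\beta/\|\beta\|$ \cite{arora}, which is \eqref{eq:GMF} with $f'(s)=s^{1/N}$ and $G=\|\beta\|^{1-1/N}$. In the last three rows, Laplace's method gives $f/f'\sim f'/f''$, and $f'(a)/f'(s)$ is exponentially small.

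\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reparameterization & $f'(s)$ & Regime & $\cE(s)\sim$\\
\midrule
None & $s$ & $a\to0$ & $s/\sqrt2$\\
Balanced linear network of depth $N$ & $s^{1/N}$ & $a\to0$ & $s\sqrt{N/(N+1)}$\\
$\alpha\,w/\|w\|$ & $\exp(s^2/(2\gamma^2))$ & $\gamma\to0$ & $\gamma$\\
$\alpha^Lw/\|w\|$ & $\exp(s^{2/L}/(2L\gamma^2))$ & $\gamma\to0$ & $L\gamma s^{1-1/L}$\\
$e^{\alpha/\tau}w/\|w\|$ & $s^{\tau^2/\gamma^2}$ & $\gamma\to0$ & $\gamma s/\tau$\\
\bottomrule
\end{tabular}
\caption{Worst-case error at norm $s$ over all convex losses.}\label{tab}
\end{table}

\subsection{Arbitrary regularizers}

Theorem \ref{thm:radial} suggests that a flow follows the path of a regularizer $\cR$ if its mirror function is a rapidly growing function of $\cR$. No radial symmetry is needed for this.

\begin{theorem}\label{thm:anyR}
Let $\cR\in C^2(\RR^p)$ have positive definite Hessian, with $\cR(\beta_0)=\min\cR=0$. Let $\eps>0$, let $\cL$ be convex, and let $\beta$ solve
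\[
\big[\eps\nabla^2\cR(\beta)+\nabla\cR(\beta)\nabla\cR(\beta)^\top\big]\dot\beta\in-\partial\cL(\beta),\qquad\beta(0)=\beta_0 .
\]
Then, for every $t>0$ and every $z$ with $\cL(z)\leq\cL(\beta(t))$,
\[
\cR(\beta(t))+D_\cR(z,\beta(t))\leq\cR(z)+\eps,\qquad
\cL(\beta(t))-\cL(z)\leq\frac{\cR(z)^2+2\eps\cR(z)}{2t}.
\]
\end{theorem}
\begin{proof}
This is \eqref{eq:GMF} with $F=\eps^2e^{\cR/\eps}$ and $G=e^{\cR/\eps}$. Since $\nabla F(\beta_0)=0$, Lemma \ref{lem:fejer} gives $\scal{\nabla F(\beta)}{\beta-z}\leq F(\beta)-F(\beta_0)\leq F(\beta)$. Thus $\scal{\nabla\cR(\beta)}{\beta-z}\leq\eps$, which is the first inequality. The second is proved in Appendix \ref{app:rates}.
\end{proof}

In particular, let $z$ minimize $\cR$ on $\{\cL\leq\cL(\beta(t))\}$. Then both $\cR(\beta(t))-\cR(z)$ and $D_\cR(z,\beta(t))$ lie in $[0,\eps]$.

\section{Application to weight normalization}\label{sec:WN}

We return to Example \ref{ex:WN}. We work in the variables $(\alpha,u)$, where the system is regular at $\alpha=0$ and invariant under $(\alpha,u)\mapsto(-\alpha,-u)$. Given $z\in\RR^p$, set
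\begin{equation}\label{eq:notation}
\lambda=-\scal gu,\qquad Q=\alpha-\scal uz,\qquad\Delta=\scal g{\beta-z},
\end{equation}
so that $\scal\beta{\beta-z}=\alpha Q$. Since $-\scal gz=\Delta+\alpha\lambda$, equation \eqref{eq:WN} gives
\begin{equation}\label{eq:Q}
\dot\alpha=\lambda,\qquad\dot Q=\lambda-\frac\alpha{\gamma^2}\,(\lambda Q+\Delta).
\end{equation}

\subsection{Gradient flow}

In the following lemma, $g$ need not be a subgradient of any loss.

\begin{lemma}\label{lem:track}
Let $(\alpha,u)$ solve \eqref{eq:WN} for a locally bounded measurable $g$, with $|\alpha_0|\leq\gamma$. If $\Delta\geq0$ almost everywhere on $[0,t]$ and $\|z\|\leq\|\beta(t)\|$, then $\scal{\beta(t)}{\beta(t)-z}\leq4\gamma^2$. The same holds for $t=+\infty$ if $\beta$ converges.
\end{lemma}
\begin{proof}
Let $f$ be as in \eqref{eq:f} and $E=f'(\alpha)Q-f(\alpha)$. Since $f''(\alpha)=\alpha f'(\alpha)/\gamma^2$, equation \eqref{eq:Q} gives $\dot E=-f''(\alpha)\Delta$.

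Let $t$ be finite. By symmetry we may assume $s:=\alpha(t)\geq0$. Let $t_0$ be the last zero of $\alpha$ in $[0,t]$, or $t_0=0$ if there is none. Then $a:=\alpha(t_0)\in[0,\gamma]$, and $E$ is non-increasing on $[t_0,t]$. Using $f(a)\geq a$, we get
\begin{equation}\label{eq:E0}
E(t)\leq E(t_0)\leq a(f'(a)-1)+f'(a)\|z\|\leq(\sqrt e-1)\gamma+\sqrt e\,\|z\|.
\end{equation}
Therefore
\[
\scal{\beta(t)}{\beta(t)-z}\leq\frac{sf(s)}{f'(s)}+se^{-s^2/(2\gamma^2)}\big((\sqrt e-1)\gamma+\sqrt e\,\|z\|\big),\qquad s=\|\beta(t)\|,
\]
and this inequality passes to the limit $t\to+\infty$. The first term is at most $2\gamma^2$ by \eqref{eq:dawson}. Now use $\|z\|\leq s$, together with $xe^{-x^2/2}\leq e^{-1/2}$ and $x^2e^{-x^2/2}\leq2/e$. The total is at most $(3+e^{-1/2})\gamma^2$.
\end{proof}

\begin{theorem}\label{thm:path}
Let $\cL$ be convex, and let $\beta$ be a trajectory of weight normalization with $|\alpha_0|\leq\gamma=\|w_0\|$. Then
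\begin{equation}\label{eq:main}
\|\beta(t)-z(t)\|\leq2\gamma\qquad\text{for every }t\geq0.
\end{equation}
Suppose in addition that $\cL(\beta_0)<\cL(0)$, so that $r:=\|z(0)\|>0$. Then the following hold.
\begin{enumerate}[(i)]
\item For every $z\in\RR^p$ and $t>0$,
\[
\cL(\beta(t))-\cL(z)\leq\frac1t\Big(\frac{\|z\|^2}2+\frac{\gamma^2(3\|z\|+\gamma)}r\Big).
\]
\item If $\cS\neq\emptyset$, then $\beta(t)$ converges to some $\beta_\infty\in\cS$, with
\[
\|\beta_\infty-\beta_*\|\leq2\gamma,\qquad\|\beta_\infty\|\leq\|\beta_*\|+4\gamma^2/\|\beta_*\|.
\]
\item The Hausdorff distance between the trajectory and the ridge path is at most $2\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The loss is non-increasing along \eqref{eq:GF}. Hence $\Delta\geq0$ on $[0,t]$ for $z=z(t)$, and \eqref{eq:main} follows from Lemma \ref{lem:track} and \eqref{eq:proj}. If $\cL(\beta_0)<\cL(0)$, then $\|\beta(t)\|\geq r$ for all $t$, so $\beta$ solves \eqref{eq:GMF}. Part (i) is proved in Appendix \ref{app:rates}. It implies $\cL(\beta(t))\to\inf\cL$.

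(ii) The trajectory is bounded, by \eqref{eq:main} and $\|z(t)\|\leq\|\beta_*\|$. Its cluster points lie in $\cS$ and are nonzero. If $\bar\beta$ is one of them, then $D_F(\bar\beta,\beta(t))$ decreases to zero. Since $F$ is strictly convex, there is no other. Lemma \ref{lem:track} gives $\scal{\beta_\infty}{\beta_\infty-\beta_*}\leq4\gamma^2$. The first bound follows as in \eqref{eq:proj}, and the second by the Cauchy--Schwarz inequality.

(iii) It remains to approximate a given point $z$ of the path. Such a point has minimal norm in $\{\cL\leq\cL(z)\}$. If $\cL(z)\geq\cL(\beta_0)$, then $\|z\|\leq\|\beta_0\|\leq\gamma$, so $\|z-\beta_0\|\leq2\gamma$. If $\inf\cL<\cL(z)<\cL(\beta_0)$, then $z=z(t)$ for some $t$. Otherwise $z=\beta_*$ and (ii) applies.
\end{proof}

\begin{remark}
By Theorem \ref{thm:radial}, the constant $2$ in \eqref{eq:main} cannot be replaced by a number below $1$. The condition $\cL(\beta_0)<\cL(0)$ is the one used in \cite{vega}. If $\cL$ is differentiable, $\alpha_0=0$ and $\scal{\nabla\cL(0)}{w_0}\neq0$, it holds after any positive time.

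The rate in \cite{vega} is proportional to $D_F(z,\beta_0)$, which grows exponentially in $\|z\|^2/\gamma^2$. In contrast, for differentiable $\cL$, $\alpha_0=\gamma$, and a fixed $u_0$ with $\scal{\nabla\cL(0)}{u_0}<0$, the radius $r$ is of order $\gamma$. The constant in (i) then tends to $\|z\|^2/2$ as $\gamma\to0$. This is the constant in the usual bound for plain gradient flow.
\end{remark}

\subsection{Gradient descent}

Consider the iteration $\theta_{k+1}=\theta_k-\eta\nabla(\cL\circ q)(\theta_k)$ for $q(\alpha,w)=\alpha w/\|w\|$. Let $\beta_k=q(\theta_k)$, and define $z_k$ from $\beta_k$ as in \eqref{eq:zt}. The norm of $w_k$ now increases \cite{aroralilyu}, so the mirror function changes at every step. The conclusion nevertheless survives. We say that $\cL$ is $H$-smooth if $\nabla\cL$ is $H$-Lipschitz, with $H>0$.

\begin{theorem}\label{thm:GD}
There is an absolute constant $c>0$ with the following property. Let $\cL$ be convex and $H$-smooth, let $|\alpha_0|\leq\gamma=\|w_0\|\leq R$, and let
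\[
0<\eta\leq\frac{c\,\gamma^2}{R\,(HR+\|\nabla\cL(0)\|)}.
\]
Then $\|\beta_k-z_k\|\leq5\gamma$ for every $k$ such that $\|z_j\|\leq R$ for all $j<k$. If $\cS\neq\emptyset$ and $\|\beta_*\|\leq R$, this covers every $k$. If moreover $\cL(\beta_0)<\cL(0)$, then
\[
\cL(\beta_k)-\min\cL\leq\frac{196\,R^2\gamma^2}{\|z_0\|^2\,\eta k}.
\]
\end{theorem}

The proof is in Appendix \ref{app:GD}.

\subsection{Optimality among reparameterizations}

The step size above shrinks with $\gamma$ because the tangent kernel
\[
J_qJ_q^\top=uu^\top+\frac{\alpha^2}{\gamma^2}(\Id-uu^\top)
\]
is ill-conditioned. The next result shows that this cannot be avoided. It assumes no mirror structure. Call a convex loss \emph{admissible} if it has a minimizer and, when $\beta_0\neq0$, satisfies $\cL(\beta_0)<\cL(0)$.

\begin{theorem}\label{thm:opt}
Let $q$ be a $C^1$ map from an open subset of $\RR^k$ to $\RR^p$, with $p\geq2$. Fix $\theta_0$ and $s>\|q(\theta_0)\|$. Suppose that, for every admissible loss, every solution of \eqref{eq:GF} from $\theta_0$ extends to $[0,+\infty)$. Suppose also that along every such global solution:
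\begin{enumerate}[(a)]
\item $\beta(t)$ converges to a minimizer within distance $\delta$ of $\beta_*$;
\item $J_qJ_q^\top$ is invertible with condition number at most $\kappa$ whenever $s/2\leq\|\beta(t)\|\leq2s$.
\end{enumerate}
Then $\delta\sqrt\kappa\geq s/6$.
\end{theorem}

The proof is in Appendix \ref{app:opt}. If $0<\alpha_0\leq\gamma\leq s/2$, weight normalization satisfies the hypotheses with $\delta=2\gamma$ and $\kappa=4s^2/\gamma^2$, so that $\delta\sqrt\kappa=4s$.

\subsection{Exact implicit bias with weight decay}

Theorem \ref{thm:opt} indicates that an exact bias requires unbounded conditioning. Weight decay on $w$ provides it. Consider the gradient flow of
\begin{equation}\label{eq:WD}
(\alpha,w)\mapsto\cL\Big(\alpha\frac w{\|w\|}\Big)+\frac\mu2\|w\|^2 .
\end{equation}
The penalty puts no cost on any predictor, since $\beta$ does not depend on $\|w\|$. Equations \eqref{eq:WN} and \eqref{eq:Q} remain valid, now with $\gamma=\gamma(t)=\|w_0\|e^{-\mu t}$.

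\begin{lemma}\label{lem:WD}
Let $\mu>0$, and let $(\alpha,u)$ solve \eqref{eq:WN} with $\gamma(t)=\|w_0\|e^{-\mu t}$ and a locally bounded measurable $g$. Suppose that $\Delta\geq\|g\|^2/(2\mu)$ almost everywhere, $|\alpha_0|\leq\|z\|/2$, and $0<\|w_0\|\leq\|z\|/4$. Then $\|\beta(t)\|<\|z\|$ for every $t\geq0$.
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $H>0$ and $\mu\geq0$, and consider the gradient flow of \eqref{eq:WD}.
\begin{enumerate}[(i)]
\item Let $\mu\geq H/2$, and let $\cL$ be convex and $H$-smooth with $\cS\neq\emptyset$. Assume that
\[
|\alpha_0|\leq\|\beta_*\|/2,\qquad0<\|w_0\|\leq\|\beta_*\|/4.
\]
Assume also that either $\cL(\beta_0)<\cL(0)$, or $\alpha_0=0$ and $\scal{\nabla\cL(0)}{w_0}\neq0$. Then
\[
\lim_{t\to+\infty}\beta(t)=\beta_*,\qquad\cL(\beta(t))-\min\cL=\mathcal O(1/t).
\]
If $\cL-\min\cL\geq m\dist(\cdot,\cS)^2$ for some $m>0$, then $\beta(t)\to\beta_*$ exponentially fast.
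\item Let $\mu<H/2$ and $\cL(\beta)=\frac H2(\scal{e_1}\beta-1)^2$, where $e_1$ is the first basis vector. If $w_0$ is not parallel to $e_1$, then $\beta(t)$ does not converge to $\beta_*$, whatever the values of $\alpha_0$ and $\|w_0\|$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:WD}. In part (i), the bias functional is the Euclidean norm. It depends on neither the loss nor the initialization.

\section{Weight normalization: Examples}\label{sec:ex}

\subsection{Linear classification}

For separable data and the hinge or squared hinge loss, $\cS$ is the polyhedron $\{\beta:y_i\scal{x_i}\beta\geq1\text{ for all }i\}$. The vector $\beta_*$ is the hard-margin support vector machine, with margin $m_*=1/\|\beta_*\|$. In the setting of Theorem \ref{thm:path}(ii), unregularized weight normalization reaches margin at least $m_*/(1+4\gamma^2m_*^2)$. For the squared hinge loss, Theorem \ref{thm:exact} gives exactly $\beta_*$.

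If the loss has no minimizer and $\cL(\beta_0)<\cL(0)$, then $\|z(t)\|\to+\infty$. By \eqref{eq:main}, the angle between $\beta(t)$ and $z(t)$ tends to zero, whether or not their directions converge.

\subsection{A single nonlinear neuron}

Let $\sigma$ be non-decreasing and $1$-Lipschitz, for instance the ReLU, and let
\[
\cL(\beta)=\frac12\sum_{i=1}^nr_i^2,\qquad r_i=\sigma(\scal{x_i}\beta)-y_i.
\]
This loss is not convex in general. Assume that $\cS=\{\cL=0\}$ is nonempty; it is closed and convex. For a ReLU neuron, Vardi and Shamir \cite{vardi} showed that no nontrivial regularizer describes the limit of plain gradient flow, although the norm is minimized within a factor $2$. We use $g=\sum_is_ir_ix_i$, where $s_i(t)\in[0,1]$ is any measurable choice of derivative of $\sigma$. Let $X$ be the matrix with rows $x_i^\top$, and $\|X\|$ its operator norm.

\begin{corollary}
Suppose that weight normalization converges to a point $\beta_\infty\in\cS$. If $\mu=0$ and $|\alpha_0|\leq\gamma$, then $\|\beta_\infty-\beta_*\|\leq2\gamma$. If $\mu\geq\|X\|^2/2$, $|\alpha_0|\leq\|\beta_*\|/2$ and $0<\|w_0\|\leq\|\beta_*\|/4$, then $\beta_\infty=\beta_*$.
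\end{corollary}
\begin{proof}
The assumptions on $\sigma$ give $r_i\scal{x_i}{\beta-\beta_*}\geq r_i^2$. For $z=\beta_*$ we therefore have $\Delta\geq\sum_i(s_ir_i)^2$, while $\|g\|^2\leq\|X\|^2\sum_i(s_ir_i)^2$. Apply Lemmas \ref{lem:track} and \ref{lem:WD}, and recall that $\beta_*$ is the projection of $0$ onto $\cS$.
\end{proof}

\subsection{The lasso path}

Following the idea of \cite{chou}, we normalize a diagonal network, but we use a slowly growing gain. For $w=(w_+,w_-)\in\RR^{2p}$ and $\eps>0$, let
\begin{equation}\label{eq:lasso}
q(\alpha,w)=h(\alpha)\,\frac{w_+^{\odot2}-w_-^{\odot2}}{\|w\|^2},\qquad h(\alpha)=\eps\operatorname{arcsinh}(\alpha/\eps),
\end{equation}
where the squares are taken componentwise.

\begin{theorem}\label{thm:lasso}
Let $\cL$ be convex. Let $0<h(\alpha_0)\leq\eps$, and let $w_0$ have equal positive entries, with $\|w_0\|^2\log(2p)\leq\eps^2$. Then every solution of \eqref{eq:GF} for \eqref{eq:lasso} satisfies $\cL(\beta(t))\to\inf\cL$ and
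\[
\|\beta(t)\|_1\leq\min\big\{\|z\|_1:\cL(z)\leq\cL(\beta(t))\big\}+2\eps\qquad\text{for every }t\geq0.
\]
\end{theorem}

The proof is in Appendix \ref{app:lasso}.

\section{Conclusion and Future Work}\label{sec:concl}

Stopping weight normalization at any time returns a ridge solution, up to an error set by the initialization alone. The error does not depend on the convex loss or on the dimension. For smooth losses, enough weight decay on the direction removes the error in the limit.

The results have limitations. Theorem \ref{thm:exact} is a continuous-time statement, and we make no claim for gradient descent with weight decay and a fixed step. The losses used for the lower bounds in Theorems \ref{thm:radial} and \ref{thm:opt} are nonsmooth. The flow of Theorem \ref{thm:lasso} is slow, because $\alpha$ is exponential in $h(\alpha)/\eps$. Two natural next steps are stochastic gradients and the separate normalization of each row of a matrix. In the second case every row has its own time warping, and Lemma \ref{lem:fejer} no longer applies.

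\appendix

\section{Preliminaries}

\textbf{Chain rule.} A finite convex function is locally Lipschitz. Suppose that $\beta$ and $\cL\circ\beta$ are differentiable at $t$, and let $g\in\partial\cL(\beta(t))$. Then $\tau\mapsto\cL(\beta(\tau))-\scal g{\beta(\tau)}$ is minimal at $t$, so $\frac d{dt}\cL(\beta)=\scal g{\dot\beta}$. Along \eqref{eq:GF}, this derivative equals $-\|\dot\theta\|^2$ almost everywhere.

\textbf{Existence.} Our inclusions have upper semicontinuous right-hand sides with nonempty compact convex values. Local solutions therefore exist, and they can be continued as long as they stay in a compact subset of the domain \cite[Chapter 2]{aubin}.

In Theorems \ref{thm:anyR}, \ref{thm:path}, \ref{thm:exact} and \ref{thm:lasso} the solutions are global. To see this, put $\chi=\cR(\beta)$ in the first case and $\chi=\alpha$ in the others. Then $\dot\chi^2\leq-\frac d{dt}\cL(\beta)$ and $\|\beta\|\leq C(1+|\chi|)$. Since $\cL$ has an affine minorant, $|\chi(t)-\chi(0)|^2\leq C't(1+|\chi(t)|)$, so $\chi$ is bounded on bounded intervals. The norm of $w$ is constant, or equal to $\|w_0\|e^{-\mu t}$.

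\textbf{The point $z(t)$ lies on the ridge path.} This is clear if $z(t)=0$ or $\cL(\beta(t))=\inf\cL$. Otherwise Slater's condition holds in \eqref{eq:zt}. Hence $0\in z(t)+m\,\partial\cL(z(t))$ for some $m>0$, and $z(t)$ is the ridge solution with $\nu=1/m$.

\textbf{An elementary bound.} For $0\leq x\leq s$ we have $s^2-x^2\geq s(s-x)$. The function \eqref{eq:f} therefore satisfies
\begin{equation}\label{eq:dawson}
\frac{sf(s)}{f'(s)}=s\int_0^se^{(x^2-s^2)/(2\gamma^2)}\,dx\leq2\gamma^2 .
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:radial}}\label{app:radial}

If $\|\beta\|=s$, then
\begin{equation}\label{eq:Dradial}
D_F(z,\beta)=f(\|z\|)-f(s)+\frac{f'(s)}s\scal\beta{\beta-z}.
\end{equation}

\textbf{Upper bound.} Take $z=z(t)$, so that $\|z\|\leq s$. Lemma \ref{lem:fejer} and \eqref{eq:Dradial} give
\[
\frac{f'(s)}s\|\beta(t)-z\|^2\leq f(s)-f(a)+f'(a)(a+\|z\|)\leq f(s)+2sf'(a).
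\]

\textbf{Lower bound.} We construct a loss that moves the flow along a Bregman sphere. The realization of a curve as a trajectory is in the spirit of \cite{durand}.

\emph{Step 1: the endpoint.} There is $\zeta\in(a,s)$ such that
\begin{equation}\label{eq:zeta}
s^2-\zeta^2=\frac s{f'(s)}\big[f(s)-f(a)-f'(a)(\zeta-a)\big].
\end{equation}
Indeed, by strict convexity the right-hand side is positive at $\zeta=s$ and less than $s(s-a)$ at $\zeta=a$. Let $u_0=\beta_0/a$, let $v$ be a unit vector orthogonal to $u_0$, and set
\[
z=\zeta u_0,\qquad b=z+\sqrt{s^2-\zeta^2}\,v.
\]
Then $\|b\|=s$, and \eqref{eq:zeta} says that $D_F(z,b)=D_F(z,\beta_0)$. The point of minimal norm of the segment $[z,b]$ is $z$. Since $f(a)\leq af'(a)$,
\begin{equation}\label{eq:bz}
\|b-z\|^2\geq\frac{sf(s)}{f'(s)}-s^2\frac{f'(a)}{f'(s)}.
\end{equation}

\emph{Step 2: the curve.} Let $e(\tau)=-u_0\cos\tau+v\sin\tau$. For $\tau\in(0,\pi/2]$, the ray $\{z+\rho e(\tau):\rho\geq0\}$ avoids the origin. On this ray $D_F(z,\cdot)$ has derivative $\rho\scal{\nabla^2F\,e}e$, which is positive for $\rho>0$. It is also unbounded, because $D_F(z,x)\geq\int_\zeta^{\|x\|}(y-\zeta)f''(y)\,dy$. So there is a unique $\rho(\tau)>0$ such that
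\[
x(\tau):=z+\rho(\tau)e(\tau)\quad\text{satisfies}\quad D_F(z,x(\tau))=D_F(z,\beta_0).
\]
Set $\rho(0)=\zeta-a$. By the implicit function theorem, $\rho$ is $C^1$ on $[0,\pi/2]$. The curve $x$ joins $\beta_0$ to $b$ in $\Omega$. Define
\[
n(\tau)=\frac{\nabla^2F(x(\tau))\,x'(\tau)}{\scal{\nabla^2F(x(\tau))\,x'(\tau)}{x'(\tau)}}.
\]
Since $D_F(z,x(\tau))$ is constant, $\scal ne=0$. Since $\scal n{x'}=1$, it follows that $\scal n{e'}=1/\rho$. For all $\varrho$ and $\sigma$ we thus have
\begin{equation}\label{eq:n}
\scal{n(\tau)}{z+\varrho\,e(\sigma)-x(\tau)}=\frac{\varrho}{\rho(\tau)}\sin(\sigma-\tau).
\end{equation}

\emph{Step 3: the loss.} For $K>0$ and $\tau\in[0,\pi/2]$, consider the affine function
\[
\ell_\tau(\beta)=e^{-K\tau}\big(1-K\scal{n(\tau)}{\beta-x(\tau)}\big).
\]
We claim that, for large $K$, $\ell_\tau(x(\sigma))\leq e^{-K\sigma}$ for all $\tau,\sigma\in[0,\pi/2]$. Put $d=\sigma-\tau$ and $\psi=(\rho(\sigma)/\rho(\tau))\sin d$. By \eqref{eq:n}, the claim reads $1-K\psi\leq e^{-Kd}$.

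There is $C\geq1$ with $|\psi-d|\leq Cd^2$. If $d\geq1/(2C)$, then $\psi$ is bounded below by a positive constant, and the claim holds for large $K$. If $d\leq1/(2C)$ and $K\geq4C$, we use the inequality $e^{-y}-1+y\geq y^2/(2+\max(y,0))$, valid for all real $y$. It gives
\[
e^{-Kd}-1+Kd\geq\frac{K^2d^2}{2+K/(2C)}\geq KCd^2\geq K(d-\psi),
\]
which proves the claim.

Fix a small $\eps>0$ and let $z'=z+\eps\,e(3\pi/4)$. By \eqref{eq:n}, after increasing $K$ we also have $\ell_\tau(z')\leq0$ for all $\tau$. For $\eps'>0$, define the convex Lipschitz function
\[
\cL(\beta)=\max\Big\{\max_{0\leq\tau\leq\pi/2}\ell_\tau(\beta),\ \ e^{-K\pi/2}+\eps'\dist(\beta,[z',b])\Big\}.
\]
Each $\ell_\tau$ is at most $e^{-K\pi/2}$ at $z'$ and at $b$. Hence $\cS=[z',b]$. Since $\|x(\tau)-b\|=\mathcal O(\pi/2-\tau)$, for small $\eps'$ we have $\cL(x(\tau))=\ell_\tau(x(\tau))=e^{-K\tau}$ for all $\tau$. Therefore $-Ke^{-K\tau}n(\tau)\in\partial\cL(x(\tau))$.

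Let $\tau(t)$ solve
\[
\dot\tau=\frac{Ke^{-K\tau}\,G(x(\tau))}{\scal{\nabla^2F(x(\tau))\,x'(\tau)}{x'(\tau)}},\qquad\tau(0)=0.
\]
Then $x(\tau(t))$ solves \eqref{eq:GMF} and reaches $b\in\cS$ in finite time. Keeping it at $b$ afterwards gives a global solution. As $\eps\to0$, the point of minimal norm of $[z',b]$ tends to $z$. Hence $\cE(s)\geq\|b-z\|$, and \eqref{eq:bz} concludes the proof. \qed

\subsection{Proof of the rates in Theorems \ref{thm:anyR} and \ref{thm:path}}\label{app:rates}

\begin{lemma}\label{lem:rate}
In addition to Assumption \ref{ass}, let $F=\varphi\circ\cR$ and $G=\varphi''\circ\cR$. Here $\cR\geq0$ is convex and differentiable on $\Omega$, and $\varphi\in C^2([0,+\infty))$ is increasing, with $\varphi''$ non-decreasing and positive on $(0,+\infty)$. Suppose that $G(\beta(t))\geq G_0>0$ for all $t$. Given $z\in\RR^p$, set $\zeta=\cR(z)$ and $d(x)=\varphi(\zeta)-\varphi(x)-\varphi'(x)(\zeta-x)$. Then
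\[
t\,\big(\cL(\beta(t))-\cL(z)\big)\leq\frac{\zeta^2}2+\frac{\max\{D_F(z,\beta_0)-d(0),0\}}{G_0}.
\]
\end{lemma}
\begin{proof}
We may assume $\cL(z)\leq\cL(\beta(t))$. Then $D(\tau):=D_F(z,\beta(\tau))$ is non-increasing on $[0,t]$. Convexity of $\cR$ gives $D\geq d(\cR(\beta))$. Since $d'(x)=-\varphi''(x)(\zeta-x)$, the function $d$ is a decreasing bijection from $[0,\zeta]$ onto $[0,d(0)]$. Hence $\cR(\beta)\geq d^{-1}(D)$ whenever $D<d(0)$.

Set $\Gamma(y)=\varphi''(d^{-1}(y))$ for $0\leq y<d(0)$, and $\Gamma(y)=G_0$ for $y\geq d(0)$. Then $G(\beta)\geq\Gamma(D)$. By monotonicity of the loss and \eqref{eq:dD},
\[
t\,\big(\cL(\beta(t))-\cL(z)\big)\leq\int_0^t\scal g{\beta-z}\,d\tau\leq\int_0^t\frac{-\dot D}{\Gamma(D)}\,d\tau\leq\int_0^{D(0)}\frac{dy}{\Gamma(y)}.
\]
The substitution $y=d(x)$ gives $\int_0^{d(0)}dy/\Gamma(y)=\int_0^\zeta(\zeta-x)\,dx=\zeta^2/2$.
\end{proof}

For Theorem \ref{thm:anyR}, take $\varphi(x)=\eps^2e^{x/\eps}$ and $G_0=1$. Then $D_F(z,\beta_0)-d(0)=\eps\cR(z)$.

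For Theorem \ref{thm:path}(i), assume $\alpha_0>0$ by symmetry, and take $\cR=\|\cdot\|$, $\varphi=f$ and $G_0=r/\gamma^2$. With $E$ as in the proof of Lemma \ref{lem:track}, inequality \eqref{eq:E0} gives $D_F(z,\beta_0)-d(0)=E(0)+\|z\|\leq\gamma+3\|z\|$. \qed

\subsection{Proof of Theorem \ref{thm:GD}}\label{app:GD}

Replace $\theta$ by $\theta/\gamma$ and $\cL$ by $\gamma^{-2}\cL(\gamma\,\cdot)$. We may thus assume $\|w_0\|=1\leq R$. Put $B=HR+\|\nabla\cL(0)\|$, so that $\eta\leq c/(RB)$ and $\|\nabla\cL\|\leq7B$ on the ball of radius $7R$. Write
\[
\cL_j=\cL(\beta_j),\qquad g_j=\nabla\cL(\beta_j),\qquad\gamma_j=\|w_j\|,\qquad\delta_j=\alpha_{j+1}-\alpha_j=\eta\lambda_j,
\]
with the notation \eqref{eq:notation}. The update of $w$ is
\begin{equation}\label{eq:wstep}
w_{j+1}=w_j-\eta\frac{\alpha_j}{\gamma_j}(g_j+\lambda_ju_j).
\end{equation}
The increment is orthogonal to $w_j$, so $\gamma_j$ is non-decreasing. We argue by induction on $k$. The induction hypothesis gives $|\alpha_j|\leq R+5\leq6R$ for $j<k$.

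\emph{Step 1: descent.} For small $c$ and $j<k$, we have $|\delta_j|\leq1/4$ and $|\alpha_j\delta_j|\leq1$. On the segment $[\theta_j,\theta_{j+1}]$ we have $|\alpha|\leq7R$ and $\|w\|\geq1$. There, the first two derivatives of $q$ are bounded by an absolute multiple of $R$. So $\nabla(\cL\circ q)$ is Lipschitz on the segment, with constant an absolute multiple of $RB$. For small $c$, the descent lemma gives
\begin{equation}\label{eq:descent}
\cL_j-\cL_{j+1}\geq\frac{\|\theta_{j+1}-\theta_j\|^2}{2\eta}\geq\frac{\gamma_{j+1}^2-\gamma_j^2}{2\eta}.
\end{equation}
Summing, $\gamma_k^2\leq1+2\eta(\cL_0-\cL_k)\leq1+112c\leq2$.

\emph{Step 2: a discrete form of \eqref{eq:Q}.} Take $z=z_k$. For $j<k$, convexity and \eqref{eq:descent} give
\[
\eta\Delta_j\geq\eta(\cL_j-\cL_{j+1})\geq\gamma_j(\gamma_{j+1}-\gamma_j).
\]
If $\alpha_j\geq0$, the inner product of \eqref{eq:wstep} with $z$ then yields
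\[
\gamma_{j+1}\scal{u_{j+1}}z=\gamma_j\scal{u_j}z+\frac{\alpha_j}{\gamma_j}(\eta\Delta_j+\delta_jQ_j)
\geq\gamma_j\scal{u_j}z+\alpha_j(\gamma_{j+1}-\gamma_j)+\frac{\alpha_j\delta_j}{\gamma_j}Q_j.
\]
Rearranging,
\begin{equation}\label{eq:Qstep}
Q_{j+1}\leq\delta_j+\frac{\gamma_j}{\gamma_{j+1}}\Big(1-\frac{\alpha_j\delta_j}{\gamma_j^2}\Big)Q_j.
\end{equation}
The factor in parentheses is nonnegative by Step 1.

\emph{Step 3: a convex barrier.} Let $s=|\alpha_k|$. By \eqref{eq:proj}, $\|\beta_k-z\|\leq s$. So we may assume $s>3$ and, by symmetry, $\alpha_k=s$. For $x\geq2$ and $1\leq b\leq\sqrt2$, define
\[
\omega_b(x)=4s\,e^{(4-x^2)/(2b^2)}+\int_2^xe^{(y^2-x^2)/(2b^2)}\,dy.
\]
This function is positive, is non-decreasing in $b$, and solves $\omega_b'=1-x\omega_b/b^2$.

It is also convex in $x$. Indeed, $b^2\omega_b''=(x^2/b^2-1)\omega_b-x$, so it suffices to show that $\omega_b\geq\phi$, where $\phi(x)=xb^2/(x^2-b^2)$. This follows by comparison, since $\phi(2)\leq2\leq\omega_b(2)$ and
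\[
\phi'=-\frac{b^2(x^2+b^2)}{(x^2-b^2)^2}\leq-\frac{b^2}{x^2-b^2}=1-\frac{x\phi}{b^2}.
\]

Let $i$ be the smallest index such that $\alpha_j\geq2$ for all $i\leq j\leq k$. Then $i\geq1$ and $\alpha_i\leq9/4$, so
\[
Q_i\leq9/4+s\leq2s\leq4s\,e^{-17/32}\leq\omega_{\gamma_i}(\alpha_i).
\]
Suppose that $Q_j\leq\omega_{\gamma_j}(\alpha_j)$ for some $i\leq j<k$. By \eqref{eq:Qstep}, the differential equation and convexity,
\[
Q_{j+1}\leq\omega_{\gamma_j}(\alpha_j)+\delta_j\,\omega_{\gamma_j}'(\alpha_j)\leq\omega_{\gamma_j}(\alpha_{j+1})\leq\omega_{\gamma_{j+1}}(\alpha_{j+1}).
\]
Hence $Q_k\leq\omega_{\sqrt2}(s)$. By \eqref{eq:proj} and \eqref{eq:dawson},
\[
\|\beta_k-z_k\|^2\leq sQ_k\leq4e\,s^2e^{-s^2/4}+4\leq20.
\]
This completes the induction.

\emph{Step 4: the rate.} If $\|\beta_*\|\leq R$, then $\|z_j\|\leq R$ and $\|\beta_j-\beta_*\|\leq7R$ for all $j$. Let $r=\|z_0\|\in(0,1]$ and $\epsilon_j=\cL_j-\min\cL$. We have $\alpha_j^2/\gamma_j^2\geq r^2/2$ and, by convexity, $\epsilon_j\leq7R\|g_j\|$. So \eqref{eq:descent} gives
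\[
\epsilon_j-\epsilon_{j+1}\geq\frac{\eta r^2}4\|g_j\|^2\geq\frac{\eta r^2}{196R^2}\,\epsilon_j^2.
\]
As long as $\epsilon_{j+1}>0$, it follows that $1/\epsilon_{j+1}-1/\epsilon_j\geq\eta r^2/(196R^2)$. Sum over $j<k$ and undo the scaling. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Since $\kappa\geq1$, we may assume $\delta\leq s/6$. Choose a unit vector $e_1$ with $\beta_0=\|\beta_0\|e_1$. We first drive the flow to a hyperplane, and then tilt the hyperplane.

A solution for the admissible loss $\max\{2s-\scal{e_1}\beta,0\}$ reaches the hyperplane $\scal{e_1}\beta=s$ at a first time $t_1$, at a point $b$. On $[0,t_1]$ it satisfies $\dot\beta=J_qJ_q^\top e_1$. Stopped at $t_1$, it is a solution for $\max\{s-\scal{e_1}\beta,0\}$. Hence $\|b-se_1\|\leq\delta$ by (a). By (b), $\scal{e_1}{\dot\beta(t_1)}>0$. So there is $C\geq1$ such that
\begin{equation}\label{eq:arc}
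\|b-\beta(t)\|\leq C\big(s-\scal{e_1}{\beta(t)}\big)\qquad\text{on }[0,t_1].
\end{equation}

Choose a unit vector $e_2\perp e_1$ with $\scal{e_2}b\leq0$, and set
\[
\eps=\frac1{3\sqrt\kappa},\qquad z=s(e_1+e_2\tan\eps),\qquad n=\frac z{\|z\|},\qquad d=\scal{e_2}{z-b}.
\]
Then $s\eps\leq d<2s/3$. The function $\ell(\beta)=\scal n{z-\beta}$ satisfies $\ell(b)=d\sin\eps$. For $M\geq C$, define
\[
\cL_M(\beta)=\max\big\{0,\ \ell(\beta),\ \ell(b)+M(s-\scal{e_1}\beta)\big\}.
\]
By \eqref{eq:arc}, the third term attains the maximum along the arc from $\beta_0$ to $b$. Thus $\cL_M$ is admissible, and this arc, run $M$ times faster, is a solution for $\cL_M$. Extend it to a global solution.

Every nonzero subgradient $g$ of $\cL_M$ is such that $v=-g/\|g\|$ is within distance $\eps$ of both $e_1$ and $n$. A positive definite matrix $K$ of condition number at most $\kappa$ satisfies
\[
\|Kv\|^2\leq\lambda_{\max}(K)\scal v{Kv}\leq\kappa\scal v{Kv}^2.
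\]
The ball of radius $s/3$ around $b$ lies in the shell of (b). While $\beta$ is in this ball, we therefore have $\scal v{\dot\beta}\geq3\eps\|\dot\beta\|$, and so
\[
\scal{e_1}{\dot\beta}\geq2\eps\|\dot\beta\|,\qquad\scal n{\dot\beta}\geq2\eps\|\dot\beta\|.
\]
After $\beta$ has travelled a length $\Lambda$ from $b$, both nonconstant terms of $\cL_M$ are thus at most $\ell(b)-2\eps\Lambda$. The motion stops once $\cL_M=0$, because $\frac d{dt}\cL_M=-\|\dot\theta\|^2$. Hence $\Lambda\leq\ell(b)/(2\eps)\leq d/2<s/3$. The trajectory never leaves the ball, and $\|\beta_\infty-z\|\geq d/2$.

The set $\argmin\cL_M$ contains $z+\ell(b)e_1/M$. It lies in the half-space $\{\ell\leq0\}$, whose point of minimal norm is $z$. So its own point of minimal norm tends to $z$ as $M\to+\infty$. By (a), $\delta\geq d/2\geq s/(6\sqrt\kappa)$. \qed

\subsection{Proof of Lemma \ref{lem:WD} and Theorem \ref{thm:exact}}\label{app:WD}

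\begin{proof}[Proof of Lemma \ref{lem:WD}]
Dividing $\alpha$, $w$, $z$ and $g$ by $\|z\|$, we may assume $\|z\|=1$. Suppose that $|\alpha|$ first reaches $1$ at time $T$. By symmetry, $\alpha(T)=1$. Let $t_1$ be the last time before $T$ at which $\alpha=1/2$. On $[t_1,T]$ we have $\gamma\leq1/4$ and $1/2\leq\alpha\leq1$.

For $m\in\{1,2\}$, let $P_m=Q+m\gamma^2/\alpha$. From \eqref{eq:Q}, $\dot\gamma=-\mu\gamma$ and $\Delta\geq\lambda^2/(2\mu)$, we get
\[
\dot P_m\leq-\frac{\alpha\lambda}{\gamma^2}P_m+\Big(1+m-\frac{m\gamma^2}{\alpha^2}\Big)\lambda-\frac{\alpha\lambda^2}{2\mu\gamma^2}-\frac{2\mu m\gamma^2}\alpha.
\]
The factor in parentheses lies in $[0,1+m]$. Maximizing the sum of the second and third terms over $\lambda$ gives
\begin{equation}\label{eq:Pm}
\dot P_m\leq-\frac{\alpha\dot\alpha}{\gamma^2}P_m+\frac{\mu\gamma^2}{2\alpha}(m-1)^2.
\end{equation}

For $m=1$, this shows that $P_1$ stays nonpositive once it is nonpositive. But $P_1(T)\geq\gamma(T)^2>0$. Hence $P_1>0$ on all of $[t_1,T]$, and there $P_2>\gamma^2/\alpha\geq\gamma^2$.

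Let $\Lambda=\log(P_2/\gamma^2)\geq0$. For $m=2$, inequality \eqref{eq:Pm} gives $\dot\Lambda\leq-\alpha\dot\alpha/\gamma^2+5\mu/2$. Consequently
\[
\frac d{dt}\Big(\frac{\alpha^2}2+\gamma^2\Lambda+\frac54\gamma^2\Big)\leq-2\mu\gamma^2\Lambda\leq0.
\]
Put $x=\gamma(t_1)^2\leq1/16$, so that $P_2(t_1)\leq3/2+4x\leq7/4$. Comparing the times $t_1$ and $T$,
\[
\frac12\leq\frac18+x\Big(\log\frac7{4x}+\frac54\Big)\leq\frac18+\frac{\log28+5/4}{16}<\frac12.
\]
The middle inequality holds because the expression is increasing in $x\in(0,1/16]$. This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) The gradient of an $H$-smooth convex function satisfies
\[
\scal{\nabla\cL(\beta)-\nabla\cL(z)}{\beta-z}\geq\|\nabla\cL(\beta)-\nabla\cL(z)\|^2/H
\]
by the Baillon--Haddad theorem \cite{bauschke}. For $z=\beta_*$ this gives $\Delta\geq\|g\|^2/(2\mu)$. By Lemma \ref{lem:WD}, $\|\beta(t)\|<\|\beta_*\|$ for all $t$.

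Equation \eqref{eq:WN} gives
\[
\frac d{dt}\cL(\beta)=-\lambda^2-\frac{\alpha^2}{\gamma^2}\|g+\lambda u\|^2.
\]
Under either initial condition, $\cL(\beta(t))<\cL(0)$ for $t>0$. So $|\alpha|$ is bounded away from zero on $[1,+\infty)$, and $\gamma\leq|\alpha|$ for large $t$. From then on, $\epsilon=\cL(\beta)-\min\cL$ satisfies $\dot\epsilon\leq-\|g\|^2$. By convexity,
\[
\epsilon\leq\|g\|\dist(\beta,\cS)\leq2\|\beta_*\|\,\|g\|.
\]
Hence $\epsilon=\mathcal O(1/t)$, and under the growth condition $\dot\epsilon\leq-m\epsilon$. Since $\beta$ is bounded, $\dist(\beta,\cS)\to0$, and under the growth condition this convergence is exponential.

Finally, $\scal{\beta_*}{\beta_*-y}\leq0$ for all $y\in\cS$. Therefore
\[
\|\beta-\beta_*\|^2=\|\beta\|^2-\|\beta_*\|^2+2\scal{\beta_*}{\beta_*-\beta}\leq2\|\beta_*\|\dist(\beta,\cS).
\]

(ii) Here $\beta_*=e_1$. Write $u_i$ for the coordinates of $u$, and let $\varrho=\scal{e_1}\beta-1$. By \eqref{eq:WN},
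\[
\dot\varrho=-H\Big(u_1^2+\frac{\alpha^2}{\gamma^2}(1-u_1^2)\Big)\varrho,\qquad
\dot u_i=\frac{H\alpha u_1\varrho}{\gamma^2}\,u_i\quad(i\geq2).
\]
Suppose that $\beta\to e_1$, and fix $H'\in(2\mu,H)$. Then $u_1^2\to1$, so $\varrho=\mathcal O(e^{-H't})$. The coefficient $H\alpha u_1\varrho/\gamma^2$ is therefore integrable on $[0,+\infty)$. Some $u_i$ with $i\geq2$ is nonzero initially, and so it has a nonzero limit. This contradicts $u_1^2\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lasso}}\label{app:lasso}

The norm $\gamma=\|w\|$ is constant. Let $\pi=w^{\odot2}/\gamma^2$, which is a probability vector, and set $r=h(\alpha)$, $c=(g,-g)$ and $\bar c=\scal c\pi$. The flow reads
\[
\frac d{dt}\log\pi_i=-\frac{4r}{\gamma^2}(c_i-\bar c),\qquad\dot r=-\frac{\bar c}{\cosh^2(r/\eps)}.
\]
Note that $\beta_0=0$ and $\|\beta\|_1\leq|r|$. As long as the loss equals $\cL(0)$, the parameter $\theta$ is constant. Once the loss is smaller, $\beta$ stays in a closed sublevel set that misses the origin. Hence $\inf_tr(t)>0$.

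Given $z$, let $\xi\in\RR_+^{2p}$ list its positive and negative parts, and let $\rho=\|z\|_1=\sum_i\xi_i$. With $m(x)=x\cosh^2(x/\eps)$, define
\[
V=\int_0^r(x-\rho)m(x)\,dx+\frac{\gamma^2}4\sum_i\xi_i\log\frac1{\pi_i}.
\]
Then
\[
\dot V=-r(r-\rho)\bar c+r\big(\scal c\xi-\rho\bar c\big)=-r\scal g{\beta-z}\leq-r\big(\cL(\beta)-\cL(z)\big).
\]
Since $V$ is bounded below, $\lim_t\cL(\beta(t))\leq\cL(z)$ for every $z$. This proves the first claim.

Now let $\cL(z)\leq\cL(\beta(t))$, so that $V(t)\leq V(0)$, and put $M(r)=\int_0^rm$. For $y>0$ we have $1/y+2\tanh y\geq2$, because $e^{2y}+1\geq4y$. Hence $m'\geq2m/\eps$, and two integrations give $\int_0^rM\leq\eps M(r)/2$. The sum in $V$ is nonnegative, and it equals $\rho\log(2p)$ at time $0$. Integrating by parts, with $r=r(t)$,
\[
\Big(r-\rho-\frac\eps2\Big)M(r)\leq\int_0^r(x-\rho)m(x)\,dx\leq V(0)\leq\eps M(\eps)+\frac{\eps^2\rho}4.
\]
If $r>\rho+2\eps$, this gives $M(r)<\eps\rho/2$, whereas $M(r)\geq r^2/2>\eps\rho$. Therefore $\|\beta(t)\|_1\leq r\leq\|z\|_1+2\eps$. \qed

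\end{document}
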